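\documentclass[pra,twocolumn,aps]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\EXT}{\operatorname{EXT}_k}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\kb}[2]{|#1\rangle\langle #2|}

\begin{document}
\title{A multiplicative de Finetti theorem sharpens the extendibility limits on quantum communication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The resource theory of unextendibility bounds the entanglement obtainable with the help of $k$-extendible channels by a hypothesis-testing divergence from the $k$-extendible states. We extend this bound and study when it is attained. Our main tool is a de Finetti theorem for arbitrary tests: in local dimension $d$, a $k$-extendible state passes with probability at most $d^{o(1)}(1/k+h_\infty)$, where $h_\infty$ is the best per-copy probability with which unentangled states pass parallel repetitions of the test. Consequently, the distillation bound survives two-way classical communication up to $o(\log d)$ bits. We also show that the bound holds without loss for interleaved protocols over every finite-dimensional channel. For $n$ copies of a state and $k=2^{nr}$, the divergence per copy lies asymptotically between $\min\{r,R^\infty\}$ and $\min\{r,E_R^\infty\}$, with $R^\infty$ the regularized Rains bound and $E_R^\infty$ the regularized relative entropy of entanglement. For qubit erasure channels, and qubit Pauli channels with error probability at most $1/2$, we find the exact exponent of the optimal fidelity for targets of Schmidt rank at least $k$. For erasure probability $p<1/2$ and Pauli error probability $p\le 1/6$, the assisted capacity drops from infinite to finite exactly at $r=1-p$ and $r=1-h_2(p)$, respectively.
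\end{abstract}
\maketitle

\textit{Introduction}---A noisy quantum device is used only finitely often, and so it should be judged against limits that hold at finite blocklength. Kaur, Das, Wilde, and Winter derived such limits from the monogamy of entanglement \cite{KDWW,KDWW21}. They proved that if a $k$-extendible channel converts $\rho_{AB}$ to a maximally entangled state of Schmidt rank $M$ with fidelity at least $1-\varepsilon$, then
\begin{equation}\label{eq:kdww}
-\log\!\left[\frac1M+\frac1k-\frac1{Mk}\right]\le E_k^\varepsilon(A;B)_\rho ,
\end{equation}
where $E_k^\varepsilon$ is the hypothesis-testing divergence from the $k$-extendible states. They gave the same bound for parallel uses of a channel, and a weaker one, based on the max-relative entropy, for interleaved uses of a general channel. At short blocklengths, \eqref{eq:kdww} improves on \cite{TBR,WFD} for depolarizing and erasure noise.

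Later work introduced other measures of unextendibility \cite{WWW,SW} and convergent semidefinite hierarchies \cite{BBFS}. Exponential strong converses are now known for unassisted codes \cite{KBKBW,CT,BT}, but they do not cover $k$-extendible assistance. To evaluate the right side of \eqref{eq:kdww} for many copies, one has to control how often a $k$-extendible state passes an arbitrary joint test. The usual de Finetti theorems do so only when $k$ is at least comparable to the dimension \cite{CKMR,NOP}, while the theorem of \cite{BCY} restricts the test and has an additive error. Lancien treated random operators \cite{Lan}.

In this paper, we first prove a de Finetti theorem that holds for every test and every $k$, with a multiplicative loss smaller than any power of the dimension. We then extend \eqref{eq:kdww} to interleaved protocols and, with a small correction, to two-way distillation. Finally, we show that for qubit erasure channels, and qubit Pauli channels with error probability at most $1/2$, the bound gives the exact fidelity exponent whenever $M\ge k$.

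Complete proofs are in the appendices. All systems are finite-dimensional, logarithms are binary, $\|\cdot\|$ is the operator norm, and $\Gamma$ is the partial transpose on Bob's side.

\textit{Extendible states and channels}---We use the definitions of \cite{KDWW}, with $k\ge2$. A state $\sigma_{AB}$ belongs to $\EXT$ if it is the marginal of a state on $AB_1\cdots B_k$ that is invariant under permutations of the $B_i$. A channel $\mc K_{AB\to A'B'}$ is $k$-extendible if some channel $\mc M$ from $AB_1\cdots B_k$ to $A'B_1'\cdots B_k'$ has two properties:
\begin{enumerate}
\item \textbf{(Extension)} For every input $\theta$, the $A'B_1'$ marginal of $\mc M(\theta)$ is $\mc K(\theta_{AB_1})$.
\item \textbf{(Covariance)} Permuting the inputs $B_i$ permutes the outputs $B_i'$ in the same way.
\end{enumerate}
These channels preserve $\EXT$. They include all local operations with classical communication (LOCC) from Alice to Bob.

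\textit{Testing for unextendibility}---A test is an operator $0\le\Lambda_{AB}\le I$. Write $\Lambda_i$ for its copy on $AB_i$, and set
\begin{equation}
\lambda_k(\Lambda):=\Big\|\sum_{i=1}^k\Lambda_i\Big\|=k\max_{\sigma\in\EXT}\Tr[\Lambda\sigma].
\end{equation}
By the minimax theorem, the quantity in \eqref{eq:kdww} is given by the following minimum over tests:
\begin{equation}\label{eq:minimax}
2^{-E_k^\varepsilon(A;B)_\rho}=\min\{\lambda_k(\Lambda)/k:\Tr[\Lambda\rho]\ge1-\varepsilon\}.
\end{equation}
We compare $\lambda_k$ with
\begin{equation}
h_\infty(\Lambda):=\sup_{m\ge1}\ \max_{\alpha,\beta}\ \big(\Tr[\Lambda^{\otimes m}(\alpha_{A^m}\otimes\beta_{B^m})]\big)^{1/m},
\end{equation}
where $\alpha$ and $\beta$ are states. The partial transpose of a product state is a state, and so, as in \cite{Rai,Mon},
\begin{equation}\label{eq:hX}
h_\infty(\Lambda)\le\|X^\Gamma\|\quad\text{whenever }X\ge\Lambda .
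\end{equation}

\begin{theorem}\label{thm:df}
For every $\delta>0$ there is a constant $C_\delta$ such that, for all $k$ and all tests $\Lambda_{AB}$ with $|A|,|B|\le d$,
\begin{equation}\label{eq:df}
\lambda_k(\Lambda)\le C_\delta\,d^{\delta}\,\big(1+k\,h_\infty(\Lambda)\big).
\end{equation}
\end{theorem}

The first term accounts for Alice being entangled with one of the $k$ Bobs, and the second for unentangled strategies. To prove the theorem, we use recovery maps to supply many Alices, find a group of Alices and Bobs with little mutual information, and show that many disjoint pairs in this group pass the test together.

Theorem~\ref{thm:df} gives a Stein-type lemma for extendible states. Let $E_R^\infty(\rho)$ be the limit of $\frac1n\min_\sigma D(\rho^{\otimes n}\|\sigma)$ over separable states $\sigma$. Let $R^\infty(\rho)$ be the same limit over the Rains set $\{\sigma\ge0:\|\sigma^\Gamma\|_1\le1\}$. From now on, $k_n\ge2$ is any sequence with $\frac1n\log k_n\to r\in[0,\infty)$.

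\begin{theorem}\label{thm:stein}
For every state $\rho_{AB}$ and $\varepsilon\in(0,1)$, all limit points of $\frac1nE_{k_n}^\varepsilon(A^n;B^n)_{\rho^{\otimes n}}$ lie between $\min\{r,R^\infty(\rho)\}$ and $\min\{r,E_R^\infty(\rho)\}$.
\end{theorem}

The substance is the lower bound. When $R^\infty=E_R^\infty$, the theorem evaluates the right side of \eqref{eq:kdww} to first order for every $r$.

\textit{Distillation and communication}---Let $\Phi_M$ be the maximally entangled state of Schmidt rank $M$ on $M_AM_B$. Let $F_k(\rho,M)$ be the largest value of $\Tr[\Phi_M\mc K(\rho)]$ over $k$-extendible channels $\mc K$.

An interleaved protocol for $n$ uses of $\mc N_{A\to B}$ consists of $k$-extendible channels $\mc K_0,\dots,\mc K_n$, the first with trivial input. Part of Alice's output from $\mc K_{l-1}$ is sent through $\mc N$ and becomes part of Bob's input to $\mc K_l$. Both parties store all other systems. Let $F_k(\mc N,n,M)$ be the supremum of the final fidelity with $\Phi_M$.

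\begin{theorem}\label{thm:oneshot}
Let $k\ge2$ and $\varepsilon\in[0,1)$.

(a) For every channel $\mc N$, an interleaved protocol with fidelity at least $1-\varepsilon$ satisfies
\begin{equation}\label{eq:inter}
-\log\!\left[\frac1M+\frac1k-\frac1{Mk}\right]\le\sup_{\psi}E_k^\varepsilon(R;B^n)_{\mc N^{\otimes n}(\psi)},
\end{equation}
where $\psi_{RA^n}$ ranges over pure states with $R\simeq A^n$.

(b) For every state $\rho_{AB}$ and every $M$,
\begin{equation}
F_k(\rho,M)\ge\frac{1-\varepsilon}{k}\,2^{E_k^\varepsilon(A;B)_\rho}.
\end{equation}

(c) Let $|A|,|B|\le d$, and let $\mc K$ be a channel with $h_\infty(\mc K^\dagger(\Phi_M))\le1/M$. If $\Tr[\Phi_M\mc K(\rho_{AB})]\ge1-\varepsilon$, then for every $\delta>0$,
\begin{equation}\label{eq:twoway}
-\log\!\left[\frac1M+\frac1k\right]\le E_k^\varepsilon(A;B)_\rho+\log(C_\delta d^\delta).
\end{equation}
\end{theorem}

Part (a) was obtained in \cite{KDWW} for covariant channels. It implies the general interleaved bound of that paper, because the amortization inequality of \cite{KDWW21} bounds the right side of \eqref{eq:inter} by $nE_k^{\max}(\mc N)+\log\frac1{1-\varepsilon}$.

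Part (b) says that if $E_k^\varepsilon\ge\log k$, so that \eqref{eq:kdww} excludes no $M$, then every $M$ is achievable. The protocol is a trace-preserving version of a measure-and-prepare map of Pankowski \textit{et al.}~\cite{PBHS}, who found that a larger class of extendible maps can distill even from product states.

The hypothesis of (c) holds if all tensor powers of $\mc K$ preserve separability, as for two-way LOCC. By \eqref{eq:hX}, it also holds if $\mc K$ completely preserves positivity of the partial transpose (PPT), since then $\|\mc K^\dagger(\Phi_M)^\Gamma\|\le1/M$ \cite{Rai}. Such channels need not preserve $\EXT$, and the correction in \eqref{eq:twoway} cannot be replaced by a constant. Indeed, any number of ebits sent through erasure channels with erasure probability $1-1/k$ form a $k$-extendible state, from which two-way LOCC recovers the surviving ebits.

\textit{A threshold in the extension order}---The next theorem describes how fast $k$ must grow to constrain the rate. The PPT-distillable entanglement $D_{\rm PPT}(\rho)$ is the supremum of the $r'$ for which there are tests with $\Tr[\Lambda_n\rho^{\otimes n}]\to1$ and $\|\Lambda_n^\Gamma\|\le2^{-nr'}$ \cite{Rai,Lam}. It is at least the two-way distillable entanglement.

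\begin{theorem}\label{thm:threshold}
Let $\rho_{AB}$ be a state.

(a) If $r\le R^\infty(\rho)$, then $\inf_MF_{k_n}(\rho^{\otimes n},M)\ge2^{-o(n)}$.

(b) If $\rho$ is not two-extendible and $r<D_{\rm PPT}(\rho)$, then $\inf_MF_{k_n}(\rho^{\otimes n},M)\to1$.

(c) If $r>E_R^\infty(\rho)$, then the fidelity decays exponentially at every rate above $E_R^\infty(\rho)$.
\end{theorem}

Part (c) already follows from the argument of \cite{KDWW}. Part (a) shows that its condition on $r$ is the best possible whenever $R^\infty=E_R^\infty$.

\textit{Pauli and erasure noise}---Consider a qubit Pauli channel with total error probability $0<p\le1/2$, such as the depolarizing channel, or a qubit erasure channel with erasure probability $0<p<1$. In the first case put $E(x)=1-h_2(x)$, where $h_2$ is the binary entropy. In the second put $E(x)=1-x$. Write $D(x\|p)$ for the binary relative entropy. The assisted capacity is the supremum of the rates at which $F_{k_n}(\mc N,n,M_n)\to1$ is possible.

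\begin{theorem}\label{thm:examples}
For these channels and every sequence $M_n\ge k_n$,
\begin{multline}\label{eq:exp}
\lim_{n\to\infty}-\tfrac1n\log F_{k_n}(\mc N,n,M_n)\\
=\min_{0\le x\le1}\big\{D(x\|p)+\max\{0,r-E(x)\}\big\}.
\end{multline}
Suppose further that $p\le1/6$ in the Pauli case, or $p<1/2$ in the erasure case. Then the assisted capacity is infinite for $r<E(p)$ and at most $E(p)$ for $r>E(p)$.
\end{theorem}

The converse in \eqref{eq:exp} uses only separable comparison states. Hence, for $M\ge k$, no choice of $k$-extendible state in \eqref{eq:kdww} gives a better exponent, however it is correlated across the channel uses. The second statement covers both channels plotted in \cite{KDWW}. The threshold is $r\approx0.390$ for depolarizing noise with $p=0.15$, and $r=0.65$ for erasure noise with $p=0.35$.

\textit{Discussion}---We extended the bound \eqref{eq:kdww} to interleaved and two-way protocols, and we matched it for Pauli and erasure noise in the ranges stated in Theorem~\ref{thm:examples}. Our constant $C_\delta$ is large, and the results do not lower the short-blocklength curves of \cite{KDWW}.

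Three questions remain open. We do not know whether \eqref{eq:df} holds with only the $m=1$ term of $h_\infty$, which would close the gap between $R^\infty$ and $E_R^\infty$ in Theorem~\ref{thm:stein}. For depolarizing noise with $1/6<p<1/4$ and $r$ just below $E(p)$, we prove that the fidelity exponent vanishes, but not that the fidelity tends to one. Finally, we have not determined the assisted capacity above the threshold.

\textit{Note}---The recent preprint \cite{LOCC} gives a de Finetti theorem, with additive error, for unrestricted LOCC measurements. It is complementary to Theorem~\ref{thm:df}, which concerns all tests and remains informative for exponentially small probabilities.

\appendix

\section{Sums over partitions}

We use M\"obius inversion for noncommuting sums, in the manner of Pisier \cite{Pis}. For operators $Y_1,\dots,Y_k$ and a partition $\pi$ of $\{1,\dots,q\}$, let $T_\pi$ be the sum of $Y_{i_1}\cdots Y_{i_q}$ over all tuples that are constant on each block of $\pi$. Put $\mu(\pi)=\prod_{\beta\in\pi}(-1)^{|\beta|-1}(|\beta|-1)!$. The sum over tuples with distinct entries equals $\sum_\pi\mu(\pi)T_\pi$. Counting permutations by their cycles gives
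\begin{equation}\label{eq:cycles}
\sum_\pi|\mu(\pi)|\,x^{|\pi|}y^{q-|\pi|}=\prod_{l=0}^{q-1}(x+ly).
\end{equation}

\begin{lemma}\label{lem:part}
Let $0\le Y_i\le bI$ and $\sum_iY_i\le\lambda I$. Then $\|T_\pi\|\le\lambda^{|\pi|}b^{q-|\pi|}$. If the $\xi_i$ are independent Bernoulli variables of mean $v$, then
\begin{equation}\label{eq:sample}
\Big\|\mathbb E\Big(\sum_i\xi_iY_i\Big)^q\Big\|\le(v\lambda+2qb)^q .
\end{equation}
\end{lemma}

\begin{proof}
Give each block of size at least two its own register $\mathbb C^k$. Then $T_\pi$ is a product of $q$ factors. A singleton contributes $\sum_iY_i$. The rightmost position of a larger block contributes $\sum_i|i\rangle\otimes Y_i$, of norm at most $\sqrt{b\lambda}$, and the leftmost contributes its adjoint. Every other position contributes $\sum_i\kb ii\otimes Y_i$, of norm at most $b$. This proves the first claim.

The expectation in \eqref{eq:sample} is $\sum_\pi T_\pi\prod_{\beta\in\pi}\kappa_{|\beta|}$, where $\kappa_l$ is the $l$th cumulant of $\xi_1$. All moments of $\xi_1$ equal $v$, so $|\kappa_l|/v$ is at most the number of cyclically ordered partitions of $\{1,\dots,l\}$. Each of these is obtained by cutting a list that starts with $1$, so $|\kappa_l|\le v(l-1)!\,2^{l-1}$. Now apply \eqref{eq:cycles}.
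\end{proof}

\section{Proof of Theorem~\ref{thm:df}}

We use two published results. Trace distance means half the trace norm of the difference.
\begin{itemize}
\item \emph{Recovery} \cite{FR}: for every state $\nu_{CEU}$, some channel from $E$ to $CE$ takes $\nu_{EU}$ to within trace distance $\sqrt{I(C;U|E)_\nu}$ of $\nu_{CEU}$.
\item \emph{Substate theorem} \cite{JRS,JN}: there is an absolute constant $c_0$ such that, for all states $\omega,\sigma$, some state $\nu$ within trace distance $1/300$ of $\omega$ satisfies $\nu\le2^{c_0(D(\omega\|\sigma)+1)}\sigma$.
\end{itemize}
Step 1 is modeled on the regularization of graphs in \cite{ES}. The use of the chain rule and of repeated recovery in Step 3 follows \cite{BCY,LW}.

By scaling we may assume $\|\Lambda\|=1$. Then $h:=h_\infty(\Lambda)\ge d^{-2}$, as the maximally mixed state shows. In particular, bounded values of $d$ can be absorbed into $C_\delta$. It suffices to show, for fixed $\delta\in(0,1]$ and large $d$, that
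\begin{equation}\label{eq:claim}
k_0h\le d^{-\delta}\quad\Longrightarrow\quad\lambda_{k_0}(\Lambda)\le d^\delta .
\end{equation}
Indeed, if $h>d^{-\delta}$, then $\lambda_k\le k\le d^\delta kh$. Otherwise, splitting the Bobs into groups of size at most $\lfloor d^{-\delta}/h\rfloor$ gives $\lambda_k\le d^\delta(1+2d^\delta kh)$, and we rename $\delta$. Suppose, then, that \eqref{eq:claim} fails for some $k_0$. Throughout, $d$ is sufficiently large in terms of $\delta$.

On $A^pB^j$, let $\Lambda_{ti}$ act on the $t$th Alice and the $i$th Bob, and put
\[
H_{t\bullet}=\sum_i\Lambda_{ti},\quad H_{\bullet i}=\sum_t\Lambda_{ti},\quad H=\sum_{t,i}\Lambda_{ti}.
\]
Let $a(j)=\|H_{t\bullet}\|$ and $b(p)=\|H_{\bullet i}\|$. A state is \emph{symmetric} if it is invariant under separate permutations of the Alices and of the Bobs. The \emph{density} of a state $\nu$ is $w(\nu)=\av H_\nu/(pj)$. It is unchanged by symmetrization, and by taking marginals of a symmetric state.

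\medskip\noindent\textbf{Step 1: choice of scale.}
Put $\gamma=\delta/4$, and choose $k\le k_0$ to maximize $\max\{a(k),b(k)\}/k^\gamma$. Since $h$ is symmetric in the two parties, we may assume that $a:=a(k)\ge b(k)$. As $k_0\le d^2$ and $a(k_0)>d^\delta$, we have
\begin{equation}\label{eq:scale}
d^{\delta/2}\le a\le k\le d^2,\qquad b(p)\le a(p/k)^\gamma\ \ (p\le k).
\end{equation}
Put $u=a/k$, so that $u\ge a\,d^\delta h$. Some symmetric state on $AB^k$ has density $u$. On $A^pB^j$ with $j\le k$ we have $\|H\|\le pa$ and $\sum_iH_{\bullet i}^2\le b(p)H$.

\medskip\noindent\textbf{Step 2: stability of the density.}
\emph{Let $\nu$ be symmetric on $A^pB^j$, and let $s\le j\le k$ satisfy $psa\ge j\,b(p)$. If $\nu'$ on $A^pB^s$ is within trace distance $\xi$ of the marginal of $\nu$, then $w(\nu')\ge w(\nu)-\sqrt{2\xi}\,a/j$.}

Let $Y=(ps)^{-1}\sum_{i\le s}H_{\bullet i}$. By symmetry,
\[
(ps)^2\av{Y^2}_\nu\le\frac sj\Big\langle\sum_{i\le j}H_{\bullet i}^2\Big\rangle_\nu+\frac{s^2}{j^2}\av{H^2}_\nu ,
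\]
and hence $\av{Y^2}_\nu\le2(a/j)^2$. For $c>0$ we have $Y\ge\min\{Y,c\}\ge Y-Y^2/(4c)$, and the middle operator lies between $0$ and $c$. Thus $\av Y_{\nu'}\ge\av Y_\nu-\av{Y^2}_\nu/(4c)-c\xi$. Optimizing $c$ proves the claim.

\medskip\noindent\textbf{Step 3: supplying more Alices.}
Put $C=16/\gamma$. \emph{Let $L\ge\log d$, $k/L\le j\le k$, and $1\le P\le k/L^C$. For every symmetric $\nu$ on $AB^j$, there is a symmetric $\nu'$ on $A^PB^{\lfloor j/2\rfloor}$ that agrees with $\nu$ on $B^{\lfloor j/2\rfloor}$ and has $w(\nu')\ge w(\nu)-u/2$.}

We double the number of Alices in each of $\lceil\log P\rceil\le2L$ rounds. Suppose that there are now $p<P$ Alices and at least $j/2$ Bobs. Take $q=\lceil2pL^{13}\rceil$ disjoint groups $U_1,\dots,U_q$ of $s=\lceil k/(pL^{16})\rceil$ Bobs each. This is possible because $qs\le6k/L^3$. By the chain rule, for some $l$ and $E=U_1\cdots U_{l-1}$,
\[
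I(A^p;U_l|E)\le(2p\log d)/q\le L^{-12}.
\]
Apply the recovery channel to $E$ to create $p$ new Alices, and discard $E$. The old Alices and the remaining Bobs keep their joint state, and the full state is still invariant under permutations of those Bobs.

The state of the new Alices and $U_l$ is within trace distance $L^{-6}$ of that of the old Alices and $U_l$. Step 2 applies, because $ps\ge kL^{-16}$ and $b(p)\le aL^{-16}$ by \eqref{eq:scale}. The density therefore falls by at most $2\sqrt2\,u/L^2$. Symmetrize the Alices and continue.

In all rounds together we lose at most $12k/L^2\le j/2$ Bobs and at most $4\sqrt2\,u/L\le u/2$ in density. Finally, discard any surplus systems.

\medskip\noindent\textbf{Step 4: a state dominated by a product.}
Step 3 with $L_0=\log d$ gives a symmetric state $\omega$ of $\lfloor k/L_0^C\rfloor$ Alices and $k'=\lfloor k/2\rfloor$ Bobs with $w(\omega)\ge u/2$. Fix a small $\eta>0$, depending only on $\delta$. Define
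\[
L_{l+1}=L_l^{2C+1},\quad j_l=\lfloor k/L_l\rfloor,\quad P_l=\lfloor k/L_l^{2C}\rfloor .
\]
We need only $l\le\lceil2/\eta\rceil$. Every $L_l$ is then a bounded power of $\log d$, and its fixed powers are negligible compared with $a$.

The conditional entropy $f(t,j)=S(A|A^tB^j)_\omega$ of one further Alice lies in $[-\log d,\log d]$. It is nonincreasing in both arguments, by strong subadditivity. Hence some $l<\lceil2/\eta\rceil$ satisfies
\[
f(P_{l+1},j_{l+1})-f(P_l,j_l)\le\eta\log d .
\]
Fix this $l$ for the rest of the proof. Write $L,P,j$ for $L_l,P_l,j_l$, and $P',j'$ for $P_{l+1},j_{l+1}$. Since $P'\le j'\le2P/L$,
\begin{align*}
I(A^P;B^j)_\omega&=I(A^P;B^{j'})_\omega+\sum_{t=0}^{P-1}[f(t,j')-f(t,j)]\\
&\le(2j'+2P'+\eta P)\log d\le2\eta P\log d .
\end{align*}
The substate theorem, followed by symmetrization, gives a symmetric state $\nu$ within trace distance $1/300$ of $\omega_{A^PB^j}$ such that
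\begin{equation}\label{eq:sub}
\nu\le K\,\omega_{A^P}\otimes\omega_{B^j},\qquad K=d^{3c_0\eta P}.
\end{equation}
We take $\eta$ small enough that $K\le d^P$. Step 2 applies to $\omega_{A^PB^{k'}}$ with $s=j$, since $b(P)\le P$ and $ja\ge k$. As $a/k'\le3u$, it gives $w(\nu)\ge u/4$.

\medskip\noindent\textbf{Step 5: control through the Bobs' marginal.}
Call a state with $s$ Bobs \emph{$K'$-bounded} if its marginal on the Bobs is at most $K'\omega_{B^s}$. Put $\theta=ju$. \emph{For a symmetric state $\tau$ on $AB^s$ with $s\le j$, the following hold.}
\begin{itemize}
\item[(i)] \emph{If $s\ge j/5$ and $\tau$ is $d^{4P}$-bounded, then $w(\tau)\le50u$.}
\item[(ii)] \emph{If $s\ge j/2$ and $\tau$ is $d^{3P}$-bounded, then $\av{H^2}_\tau\le(201\theta)^2$.}
\end{itemize}

For (i), apply Step 3 with $L^2$ in place of $L$. We obtain a $d^{4P}$-bounded state $\tau'$ on $A^PB^{s'}$, where $s'=\lfloor s/2\rfloor$, with $w(\tau')\ge w(\tau)-u/2$. Every bipartite state satisfies $\rho_{CE}\le|C|\,I_C\otimes\rho_E$. Therefore $\tau'\le d^{6P}\chi\otimes\omega_{B^{s'}}$, where $\chi$ is maximally mixed on $A^P$.

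Select each of the $k'$ Bobs of $\omega$ independently with probability $v=s'/k'$. Exactly $s'$ are selected with probability at least $1/(k'+1)\ge d^{-2}$. Jensen's inequality, the symmetry of $\omega$, and \eqref{eq:sample} with $Y_i=H_{\bullet i}$ now give
\[
\av H_{\tau'}^q\le\av{H^q}_{\tau'}\le d^{6P+2}\big(vPa+2q\,b(P)\big)^q .
\]
Take $q=2\lceil P\log d\rceil\le4PL$. Since $b(P)\le aL^{-32}$ and $s'\ge k/(12L)$, we get
\[
w(\tau')\le16\big(a/k'+8L\,b(P)/s'\big)\le49u ,
\]
which proves (i).

For (ii), take disjoint groups $U,V$ of $\lfloor s/2\rfloor$ Bobs. Let $H_U,H_V$ be the corresponding parts of $H$, and put $y=\av{H_V^2}_\tau$. It suffices to prove $y\le10^4\theta^2$, since $\av{H^2}_\tau^{1/2}\le2\sqrt y+1$. We may assume $y\ge\theta^2$, which is at least $4a$. By symmetry,
\[
y-\av{H_VH_U}_\tau=|U|\av{\Lambda_1^2-\Lambda_1\Lambda_2}_\tau\le2a\le y/2 .
\]
The marginal of $H_V\tau H_V/y$ on $AU$ is symmetric. It is also $d^{4P}$-bounded, because $H_V$ does not act on $U$ and $\|H_V\|^2/y\le(k/j)^2\le d^P$. Apply (i) to this marginal and to $\tau_{AU}$. The Cauchy--Schwarz inequality gives
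\[
y^2/4\le\av{H_VH_UH_V}_\tau\av{H_U}_\tau\le(50\theta y)(50\theta),
\]
as required.

\medskip\noindent\textbf{Step 6: passing many tests.}
Put $\nu_0=\nu$, $w_i=w(\nu_i)$, and
\[
\nu_{i+1}=\Tr_{A_1B_1}[\Lambda_{11}\nu_i]/w_i .
\]
After relabeling, $\nu_i$ is a symmetric state of $p=P-i$ Alices and $s=j-i$ Bobs, and $w_iw_{i+1}=\av{\Lambda_{11}\Lambda_{22}}_{\nu_i}$.

Suppose that $i\le P/2$ and $w_0,\dots,w_i\ge u/8$. By \eqref{eq:sub}, $\nu_i$ is $K(8/u)^i$-bounded, and hence $d^{3P}$-bounded. Thus Step 5(ii) bounds each $\av{H_{t\bullet}^2}_{\nu_i}$. Take the expectation of the identity
\[
\sum_{\substack{t\ne t'\\ e\ne e'}}\Lambda_{te}\Lambda_{t'e'}=H^2-\sum_tH_{t\bullet}^2-\sum_eH_{\bullet e}^2+\sum_{t,e}\Lambda_{te}^2
\]
and divide by $(ps)^2$. The result is
\[
w_iw_{i+1}\ge w_i^2-\frac{(201\theta)^2}{ps^2}-\frac{b(P)\,w_i}{ps}.
\]
Here $p\ge P/2$, $s\ge j/2$, and $b(P)\le su$. It follows that $w_{i+1}\ge w_i-c_1u/P$ for an absolute constant $c_1\ge1$.

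Since $w_0\ge u/4$, induction gives $w_i\ge u/8$ for all $i\le m:=\lfloor P/(8c_1)\rfloor$. By \eqref{eq:sub} and the definition of $h$,
\[
(u/8)^m\le w_0\cdots w_{m-1}=\Tr[\Lambda^{\otimes m}\nu_{A^mB^m}]\le Kh^m .
\]
Thus $u\le8\,d^{48c_0c_1\eta}h$. For $\eta\le\delta/(48c_0c_1)$ this contradicts $u\ge a\,d^\delta h$, because $a>8$. This proves \eqref{eq:claim} and the theorem. \hfill$\square$

\section{Proofs of Theorems~\ref{thm:stein} and \ref{thm:oneshot}}

\begin{proof}[Proof of Theorem~\ref{thm:stein}]
We use the Stein lemma for the Rains set \cite{FFF}. For $\varepsilon\in(0,1)$, $r'<R^\infty(\rho)$, and large $n$, it provides a test with $\Tr[\Lambda\rho^{\otimes n}]\ge1-\varepsilon$ and $\Tr[\Lambda\sigma]\le2^{-nr'}$ for all $\sigma$ in that set. By semidefinite duality, some $X\ge\Lambda$ has $\|X^\Gamma\|\le2^{-nr'}$. Theorem~\ref{thm:df} and \eqref{eq:hX} give
\[
\lambda_{k_n}(\Lambda)/k_n\le2^{o(n)}(1/k_n+2^{-nr'}),
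\]
and \eqref{eq:minimax} gives the lower bound.

For any state $\tau$, the mixture $\frac1k\tau_{AB}+(1-\frac1k)\tau_A\otimes\tau_B$ is $k$-extendible. Hence $E_k^\varepsilon\le\log\frac k{1-\varepsilon}$, which gives the upper bound $r$.

Next, the strong converse of \cite{ON} states that if a test accepts $\sigma^{\otimes n}$ with probability at most $2^{-nr'}$, where $r'>D(\tau\|\sigma)$, then it accepts $\tau^{\otimes n}$ with exponentially small probability. Apply this to $\tau=\rho^{\otimes l}$ and a closest separable state $\sigma$, using maximally mixed states on leftover copies. Letting $l$ grow gives the upper bound $E_R^\infty(\rho)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:oneshot}]
(a) We adapt the factorization of semicausal channels \cite{ESW}. Remove the $n$ uses of $\mc N$ from the protocol. Let Alice keep their inputs, and let Bob receive their outputs from outside at the start. The resulting channel $\mc C$ from $B^n$ to $A^nM_AM_B$ is $k$-extendible: composing the extensions of the $\mc K_l$ gives an extension $\mc M$.

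The $A^n$ marginal of the output of $\mc M$ depends only on the first Bob's input. By covariance it also depends only on the second Bob's input. Since these can be chosen independently, the marginal is a fixed state $\sum_xp_x\kb xx$, where all $p_x>0$. Define $|\psi\rangle=\sum_x\sqrt{p_x}|x\rangle_R|x\rangle_{A^n}$ and
\[
\mc M'(\kb xy_R\otimes Z)=\frac{\langle x|\mc M(Z)|y\rangle_{A^n}}{\sqrt{p_xp_y}} .
\]
The Choi operator of $\mc M'$ is that of $\mc M$ conjugated by $\sum_xp_x^{-1/2}\kb xx$, so $\mc M'$ is completely positive. The displayed operator has trace $\delta_{xy}\Tr Z$, so $\mc M'$ is a channel. It inherits the extension and covariance properties from $\mc M$, one matrix element at a time. It therefore extends a $k$-extendible channel $\mc K_{RB^n\to M_AM_B}$, which satisfies $\mc C(Z)=\mc K(\psi\otimes Z)$.

Now insert linear maps $\mc N_1,\dots,\mc N_n$ into the original protocol. Its output is $\mc K((\mc N_1\otimes\cdots\otimes\mc N_n)(\psi))$. Indeed, both expressions are multilinear in the $\mc N_l$, and on the spanning maps $\mc N_l(\cdot)=\Tr[E_l\,\cdot\,]Z_l$ both equal $\Tr_{A^n}[(\bigotimes_lE_l)\,\mc C(\bigotimes_lZ_l)]$. Applying \eqref{eq:kdww} to $\mc N^{\otimes n}(\psi)$ proves \eqref{eq:inter}.

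(b) Given a nonzero test $\Lambda$, measure $AB_1\cdots B_k$ with the operators $\Lambda_i/\lambda_k(\Lambda)$, completed by a failure outcome. On outcome $i$, give $\Phi_M$ to Alice and the $i$th Bob. Make all other outputs maximally mixed, and do so for every output on failure.

This channel is covariant. On input $\theta$, Alice and the first Bob receive $\Phi_M$ with probability $\Tr[\Lambda\theta_{AB_1}]/\lambda_k(\Lambda)$, and the maximally mixed state otherwise. So the extension property holds, and
\begin{equation}\label{eq:ach}
F_k(\rho,M)\ge\Tr[\Lambda\rho]/\lambda_k(\Lambda)\quad\text{for all }M .
\end{equation}
Now use \eqref{eq:minimax}.

(c) Insert $\Lambda=\mc K^\dagger(\Phi_M)$ into \eqref{eq:minimax} and \eqref{eq:df}.
\end{proof}

\section{Proof of Theorem~\ref{thm:threshold}}

Part (a) follows from Theorems~\ref{thm:stein} and \ref{thm:oneshot}(b). For (c), recall from \cite{KDWW,KDWW21} that every $k$-extendible channel satisfies
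\begin{equation}\label{eq:sep}
\Tr[\mc K^\dagger(\Phi_M)\sigma]\le1/k+1/M\quad\text{for }\sigma\in\EXT,
\end{equation}
and apply the strong converse of \cite{ON} as above. For (b) we need tests with $\lambda_k\le1+o(1)$, which the next two lemmas provide.

\begin{lemma}\label{lem:pt}
For $Y_{CB}\ge0$ and every integer $q\ge1$,
\[
\Big\|\sum_{i=1}^kY_{CB_i}\Big\|\le\max\big\{2q^2\|Y\|,\ (2|C|)^{1/q}k\|Y^\Gamma\|\big\}.
\]
\end{lemma}

\begin{proof}
For distinct indices, transposing all Bobs in $Y_{i_1}\cdots Y_{i_q}$ gives $Y_{i_1}^\Gamma\cdots Y_{i_q}^\Gamma$. Transposing $C$ instead gives an operator of the same norm, and transposing $C$ changes norms by a factor of at most $|C|$. Hence
\begin{equation}\label{eq:word}
\|Y_{i_1}\cdots Y_{i_q}\|\le|C|\,\|Y^\Gamma\|^q .
\end{equation}
Let $\lambda$ be the norm in question, and suppose $\lambda\ge2q^2\|Y\|$. In $\sum_\pi\mu(\pi)T_\pi$, the partition into singletons contributes an operator of norm $\lambda^q$. By Lemma~\ref{lem:part} and \eqref{eq:cycles}, the others contribute at most $(e^{1/4}-1)\lambda^q\le\lambda^q/2$. Therefore $\lambda^q/2\le k^q|C|\,\|Y^\Gamma\|^q$.
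\end{proof}

\begin{lemma}\label{lem:gram}
For each $n$, let $\Lambda$ be a test on $A^nB^n$, and let $X\ge\Lambda$ have norm at most $2^{O(n)}$. Put $Y=X_1^{1/2}X_2X_1^{1/2}$ and $Y'=X_1^{1/2}X_2^\Gamma X_1^{1/2}$. If $\|Y\|$, $k_n\|Y'\|$, and $k_n\|X^\Gamma\|$ are exponentially small in $n$, then $\lambda_{k_n}(\Lambda)\le1+o(1)$.
\end{lemma}

\begin{proof}
Write $k=k_n$ and $G=\sum_{i\ne j}\kb ij\otimes X_i^{1/2}X_j^{1/2}$. The number $\lambda_k(\Lambda)$ is the norm of the block matrix with entries $\Lambda_i^{1/2}\Lambda_j^{1/2}$. Since $\Lambda^{1/2}=JX^{1/2}$ for a contraction $J$, we have $\lambda_k(\Lambda)\le1+\|G\|$.

Each block row of $G$ has norm $\varrho$, where $\varrho^2=\|\sum_{j\ge2}X_1^{1/2}X_jX_1^{1/2}\|$. Apply Lemma~\ref{lem:pt} to $Y$, with $C$ consisting of Alice and the first Bob and with $q$ a large constant. It shows that $\varrho\to0$.

Expand $G^{q+1}$ over index tuples $(i_0,\dots,i_{q+1})$. Let $G_\pi$ be the part in which the tuple is constant on the blocks of a partition $\pi$. Reading from right to left, these constraints are imposed by copying the running index into a register at the first position of a block, projecting onto agreement at its later positions, and undoing the copy at its last position. All these maps are contractions.

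An agreement projector times the preceding factor $G$ is block diagonal in the register, with blocks $\kb iiG$, and so has norm at most $\varrho$. Thus $\|G_\pi\|\le\varrho\|G\|^q$ unless all blocks are singletons. A tuple with distinct entries contributes $X_{i_0}^{1/2}X_{i_1}\cdots X_{i_q}X_{i_{q+1}}^{1/2}$, which we bound by \eqref{eq:word}. M\"obius inversion gives
\[
\|G\|^{q+1}\le(q+2)!\,\varrho\|G\|^q+k^2|A|^n\|X\|\,(k\|X^\Gamma\|)^q .
\]
For a large constant $q$ the last term tends to zero, and hence so does $\|G\|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}(b)]
Separating $\rho$ from the two-extendible states gives a Hermitian $W_{AB}$ with $W_1+W_2\le0$ and $\Tr[W\rho]=2g>0$. On $n'$ copies, let $\Pi$ be the spectral projector on which the sum of the $n'$ copies of $W$ is at least $gn'$. Then $\Tr[\Pi\rho^{\otimes n'}]\to1$, and $\Pi\le(e^{t(W-g)})^{\otimes n'}$ for $t>0$. Moreover,
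\[
\|e^{tW_1/2}e^{tW_2/2}\|\le\|I+\tfrac t2(W_1+W_2)\|+O(t^2)\le1+O(t^2).
\]
So $\|\Pi_1\Pi_2\|\le[e^{-tg}(1+O(t^2))]^{n'}$, which is exponentially small for a small fixed $t$.

Choose $r<r'<D_{\rm PPT}(\rho)$, and let $n'=\lfloor\zeta n\rfloor$. On the other $n-n'$ copies, take a test $\Lambda'$ that is passed with probability tending to one and has $\|\Lambda'^\Gamma\|\le2^{-(n-n')r'}$. Put $X=\Lambda=\Lambda'\otimes\Pi$. Then $\|Y\|\le\|\Pi_1\Pi_2\|^2$ and
\[
\|Y'\|\le\|X^\Gamma\|\le|A|^{n'}2^{-(n-n')r'} .
\]
For small $\zeta>0$, Lemma~\ref{lem:gram} applies, and \eqref{eq:ach} completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:examples}}

Both channels can be simulated by teleportation through their Choi state $\rho$. As observed in \cite{KDWW}, this gives $F_k(\mc N,n,M)=F_k(\rho^{\otimes n},M)$. Write $\Phi=\Phi_2$. Let $Q=I-\Phi$ in the Pauli case, and $Q=I\otimes\kb ee$ in the erasure case, where $|e\rangle$ is the erasure flag. Let $\Pi_j$ be the sum of all tensor products of $j$ factors $Q$ and $n-j$ factors $\Phi$. Then $\rho^{\otimes n}=\sum_jP_j\rho_j$, where $P_j=\binom njp^j(1-p)^{n-j}$ and the state $\rho_j$ is supported on $\Pi_j$.

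\medskip\noindent\textbf{The exponent.}
We claim that $\rho_j\le(n+1)2^{nE(j/n)}\sigma$ for some separable state $\sigma$. For erasure, use $\Phi\le\kb{00}{00}+\kb{11}{11}$ on each unerased pair. For Pauli noise, rescale the three error probabilities to have sum $1/2$. The resulting Bell-diagonal state is separable, and its $n$th tensor power is $\sum_j\binom nj2^{-n}\rho_j$. This proves the claim. By \eqref{eq:sep},
\begin{equation}\label{eq:up}
F_k\le\sum_jP_j\min\Big\{1,(n+1)2^{nE(j/n)}\Big(\frac1k+\frac1M\Big)\Big\}.
\end{equation}
In the Pauli case a term with $j>n/2$ is at most the term with index $n-j$, so only $j\le n/2$ matters.

In the other direction, we have $h_\infty(\Pi_j)\le2^{-nE(x)}$ for these $j$, where $x=j/n$. For erasure, $\|\Pi_j^\Gamma\|=2^{-(n-j)}$. For Pauli noise, $Z=2(1-x)\Phi+2xQ$ satisfies $Z^{\otimes n}\ge2^{nE(x)}\Pi_j$, and $Z^\Gamma$ has eigenvalues $1$ and $4x-1$. In both cases \eqref{eq:hX} applies. Theorem~\ref{thm:df} and \eqref{eq:ach} now give, uniformly in these $j$,
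\begin{equation}\label{eq:low}
F_k\ge2^{-o(n)}\frac{P_j}{1+k\,2^{-nE(j/n)}} .
\end{equation}
Since $P_j=2^{-nD(j/n\|p)+O(\log n)}$, the bounds \eqref{eq:up} and \eqref{eq:low} prove \eqref{eq:exp}. The bound \eqref{eq:up} also shows that the capacity is at most $E(p)$ when $r>E(p)$.

\medskip\noindent\textbf{Infinite capacity for erasure.}
For $p<1/2$ the channel has positive quantum capacity, so $\rho$ is not two-extendible. Its two-way distillable entanglement is $1-p$ \cite{BDS}. Theorem~\ref{thm:threshold}(b) applies.

\medskip\noindent\textbf{Infinite capacity for Pauli noise.}
Let $p\le1/6$ and $s=p/(1-p)\le1/5$. The function $p\ln\frac{1-p}p$ is increasing on $(0,1/6]$, so $s^{-p}\le5^{1/6}<1.31$. Put $z=\Phi+sQ$. Then $\|z^\Gamma\|=(1+s)/2$ and $s^{-p}(1+s)/2=2^{-E(p)}$.

Given $r<E(p)$, choose $x>p$ such that $s^{-x}<1.31$ and $s^{-x}(1+s)/2<2^{-r}$. Set
\[
\Lambda=\sum_{j\le nx}\Pi_j,\qquad X=s^{-nx}z^{\otimes n}\ge\Lambda .
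\]
Then $\Tr[\Lambda\rho^{\otimes n}]\to1$, and $k_n\|X^\Gamma\|$ is exponentially small. We show below that
\begin{equation}\label{eq:qubit}
\|z_1^{1/2}z_2z_1^{1/2}\|\le0.56,\quad\|z_1^{1/2}z_2^\Gamma z_1^{1/2}\|\le0.38(1+s).
\end{equation}
In the notation of Lemma~\ref{lem:gram}, these give $\|Y\|\le(0.56\cdot1.31^2)^n$ and $\|Y'\|\le(0.76\cdot1.31)^n\|X^\Gamma\|$. Both bases are less than one. The lemma and \eqref{eq:ach} then show that the fidelity tends to one uniformly in $M$.

It remains to prove \eqref{eq:qubit}. Let $S_i$ be the singlet projector on $AB_i$. Up to unitaries on the Bobs,
\[
z_i=s+(1-s)S_i,\qquad z_2^\Gamma=\tfrac{1+s}2-(1-s)S_2 .
\]
Both $S_i$ vanish on the spin-$3/2$ subspace, where \eqref{eq:qubit} is immediate. The complement consists of two planes. On each of them, $S_1$ and $S_2$ project onto $(1,0)$ and $(1/2,\sqrt3/2)$. There the first operator in \eqref{eq:qubit} is positive with trace $2s+(1-s)^2/4\le0.56$. The second is
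\[
\frac14\begin{pmatrix}1+3s&-(1-s)\sqrt{3s}\\-(1-s)\sqrt{3s}&s(5s-1)\end{pmatrix}.
\]
Its trace is positive, so its norm is its largest eigenvalue. Subtract it from $0.38(1+s)I$. The diagonal entries of the difference are at least $0.13-0.37s>0$ and $0.38(1+s)$. For $s\le1/5$ their product exceeds $0.025$, while the squared off-diagonal entry is $3s(1-s)^2/16\le0.024$. The difference is therefore positive, which proves \eqref{eq:qubit}. \hfill$\square$

\end{document}
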